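\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{One Response at a Time: A Short Proof of the Risk Bound\\
for Multi-User Metric and Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Canal, Mason, Vinayak and Nowak, which bounds
the excess risk of learning one Mahalanobis metric and $K$ ideal points from
noisy paired comparisons. We prove it from first principles in about a page,
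with smaller constants and no logarithm of the dimension. The proof exchanges
each labeled response for its unlabeled query, at the price of one use of the
Lipschitz condition, and the exchanges form a single supermartingale. No
symmetrization, contraction principle or matrix concentration is invoked.
Next, we deduce the companion bound for low-rank metrics, and lower the number
of users it needs from order $d^2$ to order $d$. Finally, we deduce the
recovery theorem, without the theory of selection matrices.
\end{abstract}

\section{Introduction}

People who disagree about which products are best may still agree about which
products are alike. A recommender system can exploit this by learning
similarity once for the whole population, leaving only each person's taste to
be learned individually. Canal, Mason, Vinayak and Nowak \cite{canal}
quantified the resulting savings.

In their model there are $n\ge2$ known items $x_1,\dots,x_n\in\R^d$, an unknown
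positive semidefinite matrix $M$, and an unknown \emph{ideal point} $u_k$ for
each of $K$ users. User $k$ compares items $i$ and $j$ through the quantity
\begin{equation}\label{eq:model}
\norm{x_i-u_k}_M^2-\norm{x_j-u_k}_M^2
=x_i^TMx_i-x_j^TMx_j+v_k^T(x_i-x_j),\qquad v_k:=-2Mu_k .
\end{equation}
Their main theorem \cite[Theorem 3.1]{canal} bounds the excess risk of fitting
$M$ and the $v_k$ to binary responses. Under natural scalings it shows that
about $d+d^2/K$ responses per user suffice. \emph{The purpose of this paper is
to prove that theorem at full strength by one induction over the responses,
using no probabilistic tool beyond Hoeffding's lemma and Markov's inequality.}
In detail, we give:
\begin{itemize}
\item A self-contained proof of the main theorem, in a slightly stronger form
(Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}.
\item A proof of the low-rank bound \cite[Theorem 3.3]{canal} in which a few
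lines replace the exact computation of the matrix variance. The estimate is
also sharper, and confirms the expectation in \cite{canal} that $K=\Omega(d)$
users are enough.
\item A proof of the recovery bound \cite[Theorem 4.1]{canal} whose
identifiability step is polynomial interpolation.
\end{itemize}

\textbf{Summary of related work:} The single-user problem is due to Xu and
Davenport \cite{xu}. The proof in \cite{canal}, which builds on \cite{mason},
chains McDiarmid's inequality, symmetrization, contraction and the matrix
Bernstein inequality. The simplest earlier route we know is the standard
analysis of linear prediction \cite{bartlett,kakade,ssbd}, which keeps the
first three tools and replaces the fourth by a second moment. We keep that
second moment and replace the other three tools by one argument. Its
ingredients come from algorithmic stability \cite{bousquet}, from the proof of
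the contraction principle \cite{ledoux,meir}, and from random playout in online
learning \cite{cesa,rakhlin}. Appendix~\ref{app:related} gives a closer
comparison.

\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean or operator norm,
$\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Frobenius and nuclear norms,
$\norm{x}_M^2=x^TMx$, and $\ip{A}{B}=\operatorname{Tr}(A^TB)$. The standard
basis of $\R^K$ is $e_1,\dots,e_K$. Put $X=[x_1,\dots,x_n]$ and $D=d(d+1)/2$,
and let $J=I-\frac1n\mathbf{1}\mathbf{1}^T$ be the $n\times n$ centering
matrix. Throughout, $0<\delta<1$.

\section{Identifiability from exact distance differences}

Collect the unknowns in the $d\times(d+K)$ matrix $\theta=[M,v_1,\dots,v_K]$.
The right side of \eqref{eq:model} is then $\ip{\theta}{Z}$, where the
\emph{query matrix} $Z$ is a difference of two matrices of rank at most one:
\begin{equation}\label{eq:query}
Z=A_{ik}-A_{jk},\qquad A_{ik}:=x_i\,[\,x_i^T,\ e_k^T\,].
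\end{equation}
Let $P$ be the $n\times(D+d)$ matrix whose $i$th row lists the monomials of
degree two and of degree one in the coordinates of $x_i$. (This is
$[X_\otimes^T,X^T]$ in \cite{canal}.) For $n\ge D+d+1$, let $\sigma$ be the
smallest singular value of $JP$.

\begin{prop}\label{prop:ident}
Let $n\ge D+d+1$, and draw the items i.i.d.\ from a distribution with a
Lebesgue density. Almost surely, the following hold.
\begin{enumerate}
\item[(a)] $\sigma>0$.
\item[(b)] Let $T$ be a tree on $D+d+1$ of the items and $T_0$ a subtree with
$d$ edges. If every user reports \eqref{eq:model} on the edges of $T_0$, and
each other edge of $T$ is reported by some user, then $\theta$ is determined.
\end{enumerate}
\end{prop}

\begin{remark}
Only (a) is needed later, and only for recovery. Part (b) uses $D+dK$
measurements, one per unknown, and includes the minimal design of \cite{canal}.
\end{remark}

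\section{Prediction from binary labels}\label{sec:pred}

The data are $N$ i.i.d.\ points $(Z_t,y_t)$. Here $Z_t$ is the query matrix of
a uniform pair of distinct items and an independent uniform user. The response
$y_t\in\{-1,1\}$ has an arbitrary distribution given the query. For an
$L$-Lipschitz loss $\ell$, the empirical and true risks are
\[
\widehat R(\theta)=\frac1N\sum_{t=1}^N\ell\bigl(y_t\ip{\theta}{Z_t}\bigr),
\qquad R(\theta)=\E\,\widehat R(\theta).
\]
Listing a pair in the opposite order negates both $Z_t$ and $y_t$, and so
changes no loss. We may therefore take $(i,j)$ to be uniform over
\emph{ordered} pairs, in which case
\begin{equation}\label{eq:sym}
Z_t\text{ and }-Z_t\text{ have the same distribution.}
\end{equation}

Given $\lambda_F,\lambda_v,\gamma>0$, the constraint set of \cite{canal} is
\[
\Theta_F=\bigl\{\theta:\ M\succeq0,\ \norm{M}_F\le\lambda_F,\
\max_k\norm{v_k}\le\lambda_v,\
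|\ip{\theta}{Z}|\le\gamma\text{ for all queries }Z\bigr\}.
\]
Its elements satisfy
$\norm{\theta}_F\le\Lambda:=(\lambda_F^2+K\lambda_v^2)^{1/2}$. For a constraint
set $\Theta$, let $\widehat\theta$ and $\theta^*$ be any minimizers of
$\widehat R$ and $R$ over $\Theta$, and write
$\cE(\theta)=R(\theta)-R(\theta^*)$ for the excess risk.

\begin{theorem}[Main theorem]\label{thm:main}
Let the items lie in the unit ball and let $\Theta=\Theta_F$. Then, with
probability at least $1-\delta$,
\[
\cE(\widehat\theta)\le\sqrt{\frac{32L^2(\lambda_F^2+K\lambda_v^2)}{N}}
+\sqrt{\frac{8L^2\gamma^2\log(1/\delta)}{N}} .
\]
\end{theorem}

\begin{remark}
The bound asserted in \cite[Theorem 3.1]{canal} is
\[
\sqrt{\frac{256L^2\Lambda^2}{N}\log(d^2+d+1)}
+\frac{\sqrt{128L^2\Lambda^2}}{3N}\log(d^2+d+1)
+\sqrt{\frac{8L^2\gamma^2\log(2/\delta)}{N}} ,
\]
which is larger term by term, since $\log(d^2+d+1)>1$. We do not need $\ell$ to
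be convex or nonnegative, and it has to be Lipschitz only on
$[-\gamma,\gamma]$. With $\lambda_F=d$ and $\lambda_v=\sqrt d$, the first term
is small once $N/K$ is large compared with $d+d^2/K$.
\end{remark}

\subsection{Low-rank metrics}

If $M$ has rank $r$ and $v_k=-2Mu_k$, then $\theta$ also has rank $r$. For this
case \cite{canal} uses the set $\Theta_*$, obtained from $\Theta_F$ by
replacing the two norm constraints with $\norm{\theta}_*\le\lambda_*$.

\begin{theorem}\label{thm:low}
Let the items lie in the unit ball, let $\Theta=\Theta_*$, and put
$\rho=\max\{\norm{X}^2/n,\,1/K\}$. Then, with probability at least $1-\delta$,
\[
\cE(\widehat\theta)\le 8L\lambda_*\sqrt{\frac{\rho\log(2d+K)}{N}}
+\frac{2L\lambda_*\log(2d+K)}{N}
+\sqrt{\frac{8L^2\gamma^2\log(1/\delta)}{N}} .
\]
\end{theorem}

\begin{remark}
This implies \cite[Theorem 3.3]{canal}. That bound has $8/3$ for the $2$ in the
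middle term, $\log(2/\delta)$ in the last term, and, in place of $\rho$, the
larger quantity
\[
\Bigl(1+\frac{\min(d,n)}{2K}\Bigr)\frac{\norm{X}^2}{n}+\frac{2}{\sqrt K}.
\]
To see the gain, take the scalings considered there: $\norm{X}^2=O(n/d)$,
$\lambda_*^2=\widetilde O(rd(d+K))$ and $\gamma^2=\widetilde O(r)$, where
$\widetilde O$ hides logarithms. For fixed $L$ and $N\ge d$, the excess risk is
$\widetilde O(\sqrt{r(d+K)/N})$ as soon as $K=\Omega(d)$. It was the term
$1/\sqrt K$ that called for $K=\Omega(d^2)$.
\end{remark}

\section{Recovery of the metric and preferences}

To estimate the parameters themselves, we adopt the response model of
\cite{canal}. Let $f:\R\to(0,1)$ be a strictly increasing, differentiable link
with $f(z)+f(-z)=1$ and $C_f:=\min_{|z|\le\gamma}f'(z)>0$. Assume that
$\pr(y=1\mid Z)=f(\ip{\theta^*}{Z})$ for some $\theta^*\in\Theta$, and that the
$L$-Lipschitz loss is $\ell=-\log f$. The proof will show that this $\theta^*$
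minimizes $R$, so the notation agrees with Section~\ref{sec:pred}.

\begin{theorem}\label{thm:rec}
In this model, let $n\ge D+d+1$ items lie in the unit ball and let
$\Theta=\Theta_F$. Then, with probability at least $1-\delta$,
\[
\frac{\sigma^2}{n}\Bigl(\norm{\widehat M-M^*}_F^2
+\frac1K\sum_{k=1}^K\norm{\widehat v_k-v_k^*}^2\Bigr)
\le\frac1{C_f^2}\left(\sqrt{\frac{2L^2\Lambda^2}{N}}
+\sqrt{\frac{L^2\gamma^2\log(1/\delta)}{2N}}\right).
\]
If the items are drawn i.i.d.\ from a density on the unit ball, then $\sigma>0$
almost surely.
\end{theorem}

\begin{remark}
Both here and in \cite[Theorem 4.1]{canal}, the right side is the corresponding
excess risk bound divided by $4C_f^2$, so Theorem~\ref{thm:rec} implies that
result. With $\Theta=\Theta_*$ and Theorem~\ref{thm:low}, the same proof gives
the low-rank version \cite[Theorem E.1]{canal}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{canal}
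G.~Canal, B.~Mason, R.~Korlakai Vinayak, and R.~Nowak, ``One for all:
Simultaneous metric and preference learning over multiple users,'' in
\emph{Advances in Neural Information Processing Systems}, vol.~35, 2022.
Numbering follows arXiv:2207.03609.

\bibitem{xu}
A.~Xu and M.~Davenport, ``Simultaneous preference and metric learning from
paired comparisons,'' in \emph{Advances in Neural Information Processing
Systems}, vol.~33, 2020.

\bibitem{mason}
B.~Mason, L.~Jain, and R.~Nowak, ``Learning low-dimensional metrics,'' in
\emph{Advances in Neural Information Processing Systems}, vol.~30, 2017.

\bibitem{bartlett}
P.~L. Bartlett and S.~Mendelson, ``Rademacher and Gaussian complexities: Risk
bounds and structural results,'' \emph{Journal of Machine Learning Research},
vol.~3, pp.~463--482, 2002.

\bibitem{kakade}
S.~M. Kakade, K.~Sridharan, and A.~Tewari, ``On the complexity of linear
prediction: Risk bounds, margin bounds, and regularization,'' in
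\emph{Advances in Neural Information Processing Systems}, vol.~21, 2008.

\bibitem{ssbd}
S.~Shalev-Shwartz and S.~Ben-David, \emph{Understanding Machine Learning: From
Theory to Algorithms}. Cambridge University Press, 2014, ch.~26.

\bibitem{bousquet}
O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{Journal
of Machine Learning Research}, vol.~2, pp.~499--526, 2002.

\bibitem{ledoux}
M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer,
1991, Theorem 4.12.

\bibitem{meir}
R.~Meir and T.~Zhang, ``Generalization error bounds for Bayesian mixture
algorithms,'' \emph{Journal of Machine Learning Research}, vol.~4,
pp.~839--860, 2003.

\bibitem{cesa}
N.~Cesa-Bianchi and O.~Shamir, ``Efficient transductive online learning via
randomized rounding,'' arXiv:1106.2429.

\bibitem{rakhlin}
A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Relax and randomize: From value to
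algorithms,'' in \emph{Advances in Neural Information Processing Systems},
vol.~25, 2012.

\bibitem{tatli}
G.~Tatli, Y.~Chen, B.~Mason, R.~Nowak, and R.~Korlakai Vinayak, ``Metric
learning in an RKHS,'' arXiv:2508.04476, 2025.

\bibitem{wang}
Z.~Wang, G.~So, and R.~Korlakai Vinayak, ``Metric learning from limited
pairwise preference comparisons,'' in \emph{Uncertainty in Artificial
Intelligence}, 2024. arXiv:2403.19629.

\bibitem{tropp}
J.~A. Tropp, ``An introduction to matrix concentration inequalities,''
\emph{Foundations and Trends in Machine Learning}, vol.~8, pp.~1--230, 2015.

\end{thebibliography}

\appendix

\section{Limitations}

Theorems~\ref{thm:main} and~\ref{thm:rec} are proved from scratch, but
Theorem~\ref{thm:low} still uses the matrix Bernstein inequality, as
\cite{canal} does. Our low-rank bound does not reach the rate
$\sqrt{r(d+K)/N}$ when $K$ is much smaller than $d$. The separate propositions
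of \cite[Section 2]{canal} on general and random noiseless designs are not
reproved, and none of the three theorems needs them.

\section{Related work}\label{app:related}

The standard analysis of linear prediction \cite{bartlett,kakade,ssbd} already
gives a dimension-free rate, and \cite{tatli} states a bound of that kind for
triplet comparisons. What we offer in Theorem~\ref{thm:main} is therefore the
proof, and not the removal of the logarithm. Written out in full, the standard
proof has four stages:
\begin{enumerate}
\item an induction over the sample with Hoeffding's lemma, which gives
McDiarmid's inequality;
\item a passage to the Rademacher average of the loss class, by means of a
second sample, Jensen's inequality and random signs;
\item a second induction over the sample, which removes the loss;
\item a second moment computation.
\end{enumerate}
Our proof has stages 1 and 4 and one lemma, which is about as long as the
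inductive step of stage 3. The lemma applies directly to the centered loss, so
stage 2 and the Rademacher average of the loss class never arise. Stage 1 needs
only a supermartingale and can absorb the lemma as it goes, so the second
induction disappears too.

The individual devices are known. Trading a true risk for a loss evaluated at an
independent copy is the basic identity of stability analysis \cite{bousquet}.
Removing an absolute value by ordering two maximizers comes from the proof of
the contraction principle \cite{ledoux,meir}. Replacing summands one at a time
is Lindeberg's method, and the tail estimate is the Azuma--Hoeffding argument.
Potentials that join an observed past to a random future are the random
playouts of \cite{cesa,rakhlin}.

The linearization \eqref{eq:model} is from \cite{canal}, and our passage from
excess risk to recovery through relative entropy follows \cite{mason,canal}.
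Wang, So and Vinayak \cite{wang} study users who answer few queries. Their
notion of quadratic spanning is equivalent to $\sigma>0$, and they obtain
identifying designs from it in the spirit of Proposition~\ref{prop:ident}(b).

\section{Proof of the identifiability result}

If $p_1,\dots,p_m$ are linearly independent polynomials on $\R^d$, the vectors
$(p_1(x),\dots,p_m(x))$ span $\R^m$ as $x$ varies. Hence
$\det[p_a(x_b)]_{a,b\le m}$ is a nonzero polynomial in $x_1,\dots,x_m$, and it
vanishes only on a null set. Apply this to the monomials of degree at most two,
and to those of degree at most one. Almost surely, no nonconstant polynomial of
degree at most two is constant on $D+d+1$ of the items, and no nonzero linear
form is constant on $d+1$ of them.

\paragraph{(a)} If $JPc=0$, the polynomial with coefficient vector $c$ is
constant on the items, so $c=0$.

\paragraph{(b)} By linearity, it suffices to show that $\theta=0$ whenever $M$
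is symmetric and all reports vanish. In that case each $q_k(x)=x^TMx+v_k^Tx$ is
constant on the vertices of $T_0$. So is the linear form $q_k-q_1$, whence
$q_k=q_1$. Then $q_1$ takes equal values across every edge of $T$, so $q_1=0$.
\qed

\section{Proofs of prediction results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Until the last step, $\Theta$ can be any nonempty compact set on which
$|\ip{\theta}{Z}|\le\gamma$ for all queries. All maxima are over
$\theta\in\Theta$. A data point takes finitely many values, so every
expectation is a finite sum. Put
\[
h_t(\theta)=\ell\bigl(y_t\ip{\theta}{Z_t}\bigr)
-\ell\bigl(y_t\ip{\theta^*}{Z_t}\bigr).
\]
Then $\E h_t(\theta)=\cE(\theta)$ and $|h_t(\theta)|\le2L\gamma$ for each
$\theta$, and $\sum_t h_t(\widehat\theta)\le0$. The following lemma, proved at
the end of this subsection, exchanges one response for its query.

\begin{lemma}\label{lem:exchange}
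For every $t$ and every fixed continuous $g:\Theta\to\R$,
\[
\E\max_\theta\bigl\{g(\theta)+\cE(\theta)-h_t(\theta)\bigr\}
\le\E\max_\theta\bigl\{g(\theta)+2L\ip{\theta}{Z_t}\bigr\}.
\]
\end{lemma}

\noindent\textbf{Step 1: A supermartingale.} Let $\E_t$ denote expectation
given the first $t$ data points, and for $0\le t\le N$ set
\[
\Phi_t=\E_t\max_\theta\Bigl\{\sum_{s\le t}\bigl(\cE(\theta)-h_s(\theta)\bigr)
+2L\sum_{s>t}\ip{\theta}{Z_s}\Bigr\}.
\]
Taking $\theta=\widehat\theta$ shows that $\Phi_N\ge N\cE(\widehat\theta)$. Now
fix all data points except the $t$th, and apply Lemma~\ref{lem:exchange} with
$g$ equal to the sum of the terms with $s\ne t$. Averaging over the points
after the $t$th gives $\E_{t-1}\Phi_t\le\Phi_{t-1}$.

\medskip\noindent\textbf{Step 2: Its tail.} The $t$th point enters $\Phi_t$
only through $h_t$, and $|h_t|\le2L\gamma$. Given the earlier points, $\Phi_t$
therefore lies in an interval of length $4L\gamma$. Hoeffding's
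lemma\footnote{If $Y$ lies in an interval of length $c$, then
$\log\E e^{aY}\le a\E Y+a^2c^2/8$. Indeed, the left side has value $0$ and
slope $\E Y$ at $a=0$. Its second derivative is the variance of $Y$ under a
tilted distribution, which is at most $c^2/4$.}
and Step 1 give $\E_{t-1}e^{a\Phi_t}\le e^{a\Phi_{t-1}+2a^2L^2\gamma^2}$ for
$a>0$. Iterating, and applying Markov's inequality with $a=u/(4NL^2\gamma^2)$,
we get for $u>0$
\[
\pr(\Phi_N\ge\Phi_0+u)\le e^{-au+2Na^2L^2\gamma^2}=e^{-u^2/(8NL^2\gamma^2)}.
\]
Write $W=\sum_tZ_t$, so that $\Phi_0=2L\,\E\max_\theta\ip{\theta}{W}$. We have
shown that, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\cE(\widehat\theta)\le\frac{2L}{N}\,\E\max_\theta\ip{\theta}{W}
+\sqrt{\frac{8L^2\gamma^2\log(1/\delta)}{N}} .
\end{equation}

\noindent\textbf{Step 3: Its initial value.} By \eqref{eq:query},
$\norm{A_{ik}}_F^2=\norm{x_i}^2(\norm{x_i}^2+1)\le2$, and so
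$\norm{Z_t}_F^2\le8$. The $Z_t$ are independent, and have mean zero by
\eqref{eq:sym}. For $\Theta=\Theta_F$, the Cauchy--Schwarz inequality thus
gives
\[
\E\max_\theta\ip{\theta}{W}\le\Lambda\bigl(\E\norm{W}_F^2\bigr)^{1/2}
=\Lambda\Bigl(\sum_t\E\norm{Z_t}_F^2\Bigr)^{1/2}\le\Lambda\sqrt{8N}.
\]
Substituting into \eqref{eq:master} proves the theorem. \qed

\paragraph{Proof of Lemma~\ref{lem:exchange}:}
Drop the index $t$, and let $G(Z)$ be the maximum on the right. Let $\xi$ be a
maximizer on the left, chosen as a function of $(Z,y)$. Let $\xi'$ have the
same distribution as $\xi$ and be independent of $(Z,y)$. Then
$\E g(\xi)=\E g(\xi')$ and $\E\,\cE(\xi)=\E\,\cE(\xi')=\E h(\xi')$. The left
side therefore equals
\begin{align*}
\E\Bigl[\frac{g(\xi)+g(\xi')}{2}+h(\xi')-h(\xi)\Bigr]
&\le\E\Bigl[\frac{g(\xi)+g(\xi')}{2}+L\,|\ip{\xi-\xi'}{Z}|\Bigr]\\
&\le\E\,\frac{G(Z)+G(-Z)}{2}\;=\;\E\,G(Z).
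\end{align*}
The first inequality is the Lipschitz condition. For the second, insert into
$G(Z)$ whichever of $\xi,\xi'$ has the larger inner product with $Z$, and
insert the other into $G(-Z)$. The equality is \eqref{eq:sym}. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

For $\Theta=\Theta_*$ we have $\max_\theta\ip{\theta}{W}\le\lambda_*\norm{W}$,
so by \eqref{eq:master} it remains to bound $\E\norm{W}$. The matrix Bernstein
inequality \cite[Theorem 6.1.1]{tropp} states that a sum $W$ of $N$ independent
copies of a mean-zero $d_1\times d_2$ matrix $Z$ with $\norm{Z}\le b$ satisfies
\[
\E\norm{W}\le\sqrt{2N\nu\log(d_1+d_2)}+\frac b3\log(d_1+d_2),
\qquad\nu=\max\bigl\{\norm{\E ZZ^T},\norm{\E Z^TZ}\bigr\}.
\]
Here $d_1+d_2=2d+K$, and we may take $b=3$ because $\norm{Z}_F^2\le8$.

To bound $\nu$ we use $(U\pm V)(U\pm V)^T\preceq2UU^T+2VV^T$. Each of the two
terms of $Z$ in \eqref{eq:query} is distributed as $xw^T$, where $x$ is a
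uniform item, $k$ is a uniform user, and $w=(x,0)+(0,e_k)$. Since
$\norm{x}^2\le1$ and $\norm{w}^2\le2$,
\begin{align*}
\E ZZ^T&\preceq4\,\E\bigl[\norm{w}^2xx^T\bigr]\preceq8\,XX^T/n,\\
\E Z^TZ&\preceq4\,\E\bigl[\norm{x}^2ww^T\bigr]\preceq4\,\E ww^T
\preceq8\begin{bmatrix}XX^T/n&0\\0&I_K/K\end{bmatrix}.
\end{align*}
Thus $\nu\le8\rho$ and $\E\norm{W}\le4\sqrt{N\rho\log(2d+K)}+\log(2d+K)$, which
gives the theorem. \qed

\section{Proof of the recovery result}

The relative entropy between Bernoulli distributions with means $p,q\in(0,1)$
obeys Pinsker's inequality, because $s(1-s)\le1/4$:
\[
\mathrm{KL}(p\,\|\,q)=\int_p^q\frac{s-p}{s(1-s)}\,ds\ge2(p-q)^2 .
\]
Fix $\theta\in\Theta$. Averaging over $y$ given $Z$, and then using the mean
value theorem on $[-\gamma,\gamma]$,
\[
R(\theta)-R(\theta^*)
=\E\,\mathrm{KL}\bigl(f(\ip{\theta^*}{Z})\,\big\|\,f(\ip{\theta}{Z})\bigr)
\ge2C_f^2\,\E\ip{\theta-\theta^*}{Z}^2 .
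\]
In particular, $\theta^*$ minimizes $R$ over $\Theta$.

Let $c_k\in\R^{D+d}$ be the coefficient vector of the polynomial
$x^T(M-M^*)x+(v_k-v_k^*)^Tx$. The coefficient of a mixed monomial is twice the
corresponding entry of $M-M^*$, so
$\norm{c_k}^2\ge\norm{M-M^*}_F^2+\norm{v_k-v_k^*}^2$. For the query $(i,j,k)$
we have $\ip{\theta-\theta^*}{Z}=(Pc_k)_i-(Pc_k)_j$. The identity
$\sum_{i\ne j}(z_i-z_j)^2=2n\norm{Jz}^2$ now yields
\[
\E\ip{\theta-\theta^*}{Z}^2=\frac{2}{(n-1)K}\sum_{k=1}^K\norm{JPc_k}^2
\ge\frac{2\sigma^2}{n}\Bigl(\norm{M-M^*}_F^2
+\frac1K\sum_{k=1}^K\norm{v_k-v_k^*}^2\Bigr).
\]
The last two displays hold for every $\theta\in\Theta$. At
$\theta=\widehat\theta$ they bound the left side in Theorem~\ref{thm:rec} by
$\cE(\widehat\theta)/(4C_f^2)$, and Theorem~\ref{thm:main} gives the stated
inequality. The claim about $\sigma$ is Proposition~\ref{prop:ident}(a). \qed

\end{document}
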